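\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lpmln}{\mathrm{LP}^{\mathrm{MLN}}}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\red}{\mathrm{Red}}
\newcommand{\ar}{\leftarrow}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\ch}[1]{\{#1\}^{\mathrm{ch}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Approximate Completion and Exact Sampling for\\
Consistent Two-Variable $\lpmln$ Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completion turns a consistent tight $\lpmln$ program into a Markov Logic
Network. We show that for two-variable programs, tightness can be traded for an
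arbitrarily small error. Fix such a program and its weights, with no restriction
on recursion or disjunction. Then a single Markov Logic Network is within total
variation distance $\varepsilon$ of the program on every domain where the
program is consistent, even after conditioning on arbitrarily unlikely unary
evidence. If the weights are logarithms of rationals, then on these domains the
stable models can be sampled exactly in expected time polynomial in the domain
size, and the partition function has a fully polynomial randomized approximation
scheme, which can be made deterministic in the absence of disjunction. Without
consistency, or with the weights as part of the input, approximate inference is
intractable unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$.
\end{abstract}

\section{Introduction}

Language $\lpmln$ (Lee and Wang 2016) attaches the weights of Markov Logic
(Richardson and Domingos 2006) to rules under the stable model semantics
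(Gelfond and Lifschitz 1988). It was meant to offer two things together:
inductive definitions, which Markov Logic Networks (MLNs) lack, and the
inference methods that MLNs have. These goals pull in different directions. The
translation into MLNs by completion is guaranteed only for \emph{tight}
programs, which have no positive recursion. Other programs need loop formulas
(Lin and Zhao 2004), which depend on the domain and can be exponentially many.

The loss is clearest for two logical variables. For a fixed two-variable MLN,
both inference (Van den Broeck 2011; Van den Broeck, Meert, and Darwiche 2014)
and sampling (Wang et al.\ 2023) take time polynomial in the domain size. Tight
two-variable programs inherit this guarantee. To see what goes wrong with
recursion, consider the program
\begin{equation}\label{smokers}
\begin{array}{ll}
\alpha: & \ch{\mi{Friend}(x,y)}\\
\alpha: & \mi{Smokes}(x)\ar\mi{Friend}(x,y),\ \mi{Smokes}(y).
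\end{array}
\end{equation}
Nobody smokes in any of its stable models. Under its completion, the probability
that \emph{everybody} smokes tends to $1/2$ as the domain grows. This remains so
if we add the loop formulas of all proper subsets of the $\mi{Smokes}$ atoms,
since almost all directed graphs are strongly connected.

In this paper we strengthen completion so that it works, up to an error as small
as we like, for all two-variable programs. Let $\Pi$ be such a program, with
fixed weights. On the domains where $\Pi$ is \emph{consistent}, meaning that its
hard rules can all be respected, we prove the following.
\begin{itemize}
\item For each $\varepsilon>0$, adding one first-order sentence to $\Pi$ gives
an MLN within total variation distance $\varepsilon$ of $\Pi$. The sentence does
not depend on the domain, and the bound survives conditioning on any unary
evidence of positive probability. With auxiliary unary predicates, the MLN needs
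only two variables.
\item If the weights are logarithms of rationals, stable models can be sampled
\emph{exactly} in expected polynomial time, and the partition function has a
fully polynomial randomized approximation scheme. This includes disjunctive
programs, for which even recognizing a stable model can be coNP-complete.
\item For such weights and no disjunction, there is a deterministic fully
polynomial approximation scheme. This includes recursive two-variable ProbLog
programs.
\end{itemize}

These statements do not follow from zero-one laws. Weights and evidence can
concentrate the distribution on worlds in which some kinds of individuals are
numerous, some number about $\log n$, and some occur once. Among such worlds
stability can be exponentially unlikely, so the error has to be bounded
\emph{relative} to a tiny probability, and for all of these scales at once. Our
main estimate, Theorem~\ref{thm:main}, does this.

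We also show that the assumptions are needed. A distinctive feature of $\lpmln$
is that it gives a meaning to inconsistent programs, by violating as few hard
rules as possible. Combined with recursion, this feature makes a fixed
two-variable program hard to approximate, and so do weights given in the input.
With three variables, there is a consistent program that no MLN of its signature
approximates.

After a review of $\lpmln$, we describe the stable models of a two-variable
program by a random constraint problem. We then define the strengthened
completion, derive the algorithms, and turn to the negative results. All proofs
are in the appendix.

\section{Review: Language $\lpmln$}

We follow Lee and Wang (2016). A signature has finitely many predicate constants
and object constants, and no other function constants. A \emph{rule} has the
form $A\ar B\land N$, with $A$ a possibly empty disjunction of atoms, $B$ a
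conjunction of atoms, and $N$ a quantifier-free formula whose atoms all occur
under negation. We allow equalities in $N$. The rule is \emph{non-disjunctive}
if $A$ has at most one atom. The choice rule $\ch{A}\ar\mi{Body}$ stands for
$A\ar\mi{Body}\land\neg\neg A$.

Interpretations are sets of ground atoms. The \emph{reduct} of a ground program
relative to $I$ keeps $A\ar B$ for each rule with $I\models N$, and $I$ is a
\emph{stable model} if it is a minimal model of that reduct.

An $\lpmln$ program $\Pi$ is a finite set of weighted rules $w:R$. The rule is
\emph{soft} if $w$ is real and \emph{hard} if $w$ is the symbol $\alpha$.
Grounding produces one weighted rule for each substitution. Let $\Pi_I$ consist
of the ground rules satisfied by $I$, and let $\sm[\Pi]$ be the set of all $I$
that are stable models of $\Pi_I$. A member $I$ of $\sm[\Pi]$ has weight
$\exp(\sum_{w:R\in\Pi_I}w)$, and $P_\Pi(I)$ is the limit of its normalized
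weight as $\alpha\to\infty$.

Let $\sm'[\Pi]$ consist of the members of $\sm[\Pi]$ that satisfy every hard
rule, and let $W(I)$ be the exponential of the total weight of the soft ground
rules satisfied by $I$. We call $\Pi$ \emph{consistent} on a domain if
$\sm'[\Pi]\neq\emptyset$. In that case $P_\Pi$ is supported on $\sm'[\Pi]$ and
proportional to $W$ there (Lee and Wang 2016, Proposition~2). Consistency is
also a hypothesis of the completion theorem for tight programs (Lee and Wang
2016, Theorem~3).

An MLN $\LL$ is a finite set of weighted first-order formulas. Its distribution
$P_\LL$ is defined in the same way, with all interpretations in place of
$\sm[\Pi]$. If the hard formulas are satisfiable, $P_\LL$ is supported on their
models and is proportional there to the weight given by the soft formulas.

\section{Two-Variable Programs}

\subsection{Syntax and Inference Tasks}

A \emph{two-variable program} is an $\lpmln$ program whose predicates have arity
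at most two and whose rules contain at most two variables each. We ground it
over its own object constants and a set $V$ of $n\ge2$ further constants, called
\emph{individuals}. The \emph{scope} of a ground atom or ground rule is the set
of individuals occurring in it.

\emph{Unary evidence} is a set $E$ of ground literals whose scopes have at most
one element. The \emph{partition function} is
\[
 Z(n,E)=\sum_{I\in\sm'[\Pi],\ I\models E}W(I).
\]
If $Z(n,E)>0$, then $\Pi$ is consistent, and
$P_\Pi(E'\mid E)=Z(n,E\cup E')/Z(n,E)$ for any further unary evidence $E'$. A
query such as $\mi{Friend}(a,b)$ is covered by adding $a$ and $b$ to the
signature. Unless stated otherwise, $\Pi$ and its weights are fixed, and
constants in $O(\cdot)$ may depend on them.

\subsection{Stability as a Constraint Problem}

For $X\subseteq V$, let $\red_X(I)$ be the reduct, relative to $I$, of the rules
of $\Pi_I$ whose scope is exactly $X$. It depends only on the atoms of $I$ whose
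scope is contained in $X$. In the following definitions, $x$ and $y$ are
distinct individuals, and we identify sets of atoms that differ only by the
choice of the individuals that play these two roles.

\begin{itemize}
\item A \emph{type} is a set $t$ of atoms of scope $\emptyset$ or $\{x\}$ that
satisfies the hard rules of these scopes. Its atoms of scope $\emptyset$ form
its \emph{global part}.

\item A \emph{value} of $t$ is a subset of $t$ that satisfies
$\red_\emptyset(t)\cup\red_{\{x\}}(t)$. The set of values is $D_t$. It contains
$t$ itself, which we write as $\top$.

\item Let $s$ and $t$ be types with the same global part, placed at $x$ and $y$.
A \emph{label} is a set $e$ of atoms of scope $\{x,y\}$ such that
$I=s\cup t\cup e$ satisfies the hard rules of scope $\{x,y\}$, and
$s\cup t\cup e'\not\models\red_{\{x,y\}}(I)$ for all $e'\subsetneq e$. The set
of labels is $\Lambda_{st}$.

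\item The relation $R_e$ of this label consists of the pairs
$(a,b)\in D_s\times D_t$ such that $a$ and $b$ have the same global part and
$a\cup b\cup e'\models\red_{\{x,y\}}(I)$ for some $e'\subseteq e$. It contains
$(\top,\top)$.
\end{itemize}

A \emph{typing} gives each individual $x$ a type $t_x$, all with the same global
part, so that $\Lambda_{t_xt_y}\ne\emptyset$ whenever $x\neq y$. We write $n_t$
for the number of individuals of type $t$, and $\bn$ for the vector of these
numbers. A \emph{candidate} is a typing together with a label
$e_{xy}\in\Lambda_{t_xt_y}$ for each pair of individuals; here $e_{yx}$ is the
same label read from the other side. We identify a candidate with the union of
its types and labels.

A \emph{solution} on $X\subseteq V$ assigns a value $f(x)\in D_{t_x}$ to each
$x\in X$ so that $(f(x),f(y))\in R_{e_{xy}}$ for all distinct $x,y\in X$. The
solution that is $\top$ everywhere is \emph{trivial}. A candidate is \emph{rigid
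on $X$} if it has no other solution on $X$, and \emph{rigid} if it is rigid on
$V$.

\begin{prop}\label{prop:csp}
For a two-variable program $\Pi$, the set $\sm'[\Pi]$ is the set of rigid
candidates. The total $W$-weight of the candidates with a given typing is a
number $w(\bn)$ that depends only on $\bn$. If one of these candidates is drawn
with probability proportional to $W$, its labels are independent, and $e_{xy}$
has a distribution $\mu_{t_xt_y}$ of full support that does not depend on $n$.
\end{prop}

From now on, $\Pr$ denotes this product distribution for a fixed typing.

\begin{example}\label{ex:smokers}
In program \eqref{smokers}, the type $\{\mi{Smokes}(x)\}$ has the values $\top$
and $\emptyset$. A label between two individuals of this type is any subset of
$\{\mi{Friend}(x,y),\mi{Friend}(y,x)\}$. If it contains $\mi{Friend}(x,y)$, its
relation excludes $(\emptyset,\top)$: a model of the reduct cannot drop
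$\mi{Smokes}(x)$ and keep $\mi{Smokes}(y)$.
\end{example}

\section{Relating Two-Variable Programs to MLNs}

\subsection{Strengthening Completion}

An individual $y\neq x$ \emph{refutes} the value $a$ at $x$ if
$(a,\top)\notin R_{e_{xy}}$. We call $x$ \emph{supported} if each of its values
other than $\top$ is refuted by some individual. Requiring all individuals to be
supported plays the role of ordinary completion. We add one more requirement,
which excludes the solutions that exist regardless of the labels between
individuals of well-populated types.

Fix an integer $K\ge2$. A type $t$ is \emph{frequent} if $n_t\ge2K$. Individuals
of the other types are \emph{kings}, and $V_0$ is the set of kings. Two
type-value pairs $(s,a)$ and $(t,b)$ \emph{clash} if $(a,b)\notin R_e$ for some
$e\in\Lambda_{st}$. A pair may clash with itself.

A \emph{profile} of a frequent type $t$ is a tuple $\pi=(\pi_u)_{u\in V_0}$ with
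$\pi_u\in\Lambda_{tt_u}$. Each non-king has a profile, formed by its labels
towards the kings. The profile $\pi$ is \emph{good} if for every
$a\in D_t\setminus\{\top\}$, either $(a,\top)\notin R_{\pi_u}$ for some king
$u$, or $(t,a)$ clashes with $(s,\top)$ for some frequent $s$. Given a solution
$\tau$ on $V_0$, we say that $\pi$ \emph{accepts} $a$ if
$(a,\tau(u))\in R_{\pi_u}$ for every king $u$.

\begin{definition}\label{def:escape}
An \emph{escape} consists of a solution $\tau$ on $V_0$ and a set $G$ of pairs
$(t,a)$, with $t$ frequent and $a\in D_t$, such that
\begin{enumerate}
\item[(i)] no two members of $G$, distinct or not, clash;
\item[(ii)] every good profile of every frequent type $t$ accepts some $a$ with
$(t,a)\in G$;
\item[(iii)] either $\tau$ is nontrivial, or there is a frequent type for all of
whose good profiles the value in (ii) can be chosen different from $\top$.
\end{enumerate}
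A candidate is \emph{$K$-stable} if all individuals are supported and there is
no escape.
\end{definition}

Whether there is an escape depends only on which types are frequent, and on the
types of the kings and the labels among them. The number of kings is bounded in
terms of $\Pi$ and $K$. Hence $K$-stability is a first-order property.

\medskip\noindent\textbf{Example~\ref{ex:smokers} continued}\ \
If everybody smokes, let $\tau$ drop $\mi{Smokes}$ at every king, and let $G$
consist of the pairs $(t,t\setminus\{\mi{Smokes}(x)\})$ with $t$ frequent. This
is an escape. Thus the unintended models from the introduction are not
$K$-stable.
\medskip

The next theorem says that these two requirements leave almost nothing out,
whatever the numbers $n_t$ are.

\begin{thm}\label{thm:main}
For every two-variable program there are $c>0$ and $K_0$ such that the following
holds for all $K\ge K_0$, all $n\geq 2$, and all typings. Every rigid candidate
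is $K$-stable, and
\[
 \Pr[\text{rigid}]\ \ge\ (1-e^{-cK})\,\Pr[K\text{-stable}].
\]
\end{thm}

\subsection{Turning Two-Variable Programs into MLNs}

Since Theorem~\ref{thm:main} holds for each typing separately, it survives any
reweighting of the typings, and in particular any unary evidence.

\begin{thm}\label{thm:mln}
Let $\Pi$ be a two-variable program and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is a first-order sentence $\Phi$ with equality, in the
signature of $\Pi$, such that the MLN $\LL=\Pi\cup\{\alpha:\Phi\}$ has the
following property. For every $n$ and all unary evidence $E$ with $Z(n,E)>0$,
the total variation distance between $P_\Pi(\cdot\mid E)$ and
$P_\LL(\cdot\mid E)$ is at most $\varepsilon$.
\item[(b)] If $\Phi$ may contain auxiliary unary predicates, which are
marginalized out, then it can be chosen with two variables.
\end{enumerate}
\end{thm}

By part (b), lifted algorithms for two-variable MLNs can be applied to recursive
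and disjunctive programs, with an error that does not grow with the domain.

\section{Computing Two-Variable Programs}

In this section we assume that $e^w$ is rational for every soft weight $w$. The
input consists of $n$ in unary, unary evidence $E$, and, where relevant, an
accuracy $\varepsilon\in(0,1/2)$.

\subsection{Sampling and Counting}

The error in Theorem~\ref{thm:mln} is one-sided, so it can be removed by
rejection. This requires a stability test, which can be coNP-complete for
disjunctive programs: the saturation technique of Eiter and Gottlob (1995)
expresses non-3-colorability with two variables. We give a test that is always
correct and takes expected polynomial time on the candidates that we propose.

\begin{thm}\label{thm:sample}
Fix a two-variable program whose soft weights are logarithms of rationals.
\begin{enumerate}
\item[(a)] Whether $Z(n,E)>0$ can be decided in deterministic polynomial time.
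\item[(b)] If $Z(n,E)>0$, a stable model with distribution exactly
$P_\Pi(\cdot\mid E)$ can be generated in expected polynomial time.
\item[(c)] A randomized algorithm computes $Z(n,E)$ within a factor
$1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$
and $1/\varepsilon$.
\end{enumerate}
\end{thm}

The proof of Theorem~\ref{thm:main} also shows that, up to a factor
$1\pm\varepsilon$, recursion has to be examined on only
$O(\log(1/\varepsilon))$ individuals. This leads to deterministic algorithms.

\begin{thm}\label{thm:det}
Fix a two-variable program whose soft weights are logarithms of rationals. Then
$Z(n,E)$ can be computed deterministically within a factor $1\pm\varepsilon$ in
time $n^{O(1)}2^{O(\log^2(1/\varepsilon))}$. If the program is non-disjunctive,
time polynomial in $n$ and $1/\varepsilon$ suffices.
\end{thm}

Taking ratios gives the same guarantees for $P_\Pi(E'\mid E)$ when $Z(n,E)>0$.

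\subsection{Relation to ProbLog and First-Order Model Counting}

The embedding of well-defined ProbLog programs into $\lpmln$ (Lee and Wang 2016,
Theorem~4) introduces neither variables nor disjunction. So for every fixed
well-defined two-variable ProbLog program with rational probabilities,
Theorems~\ref{thm:sample} and~\ref{thm:det} give an exact posterior sampler and
a deterministic fully polynomial approximation scheme under unary evidence.

In weighted first-order model counting, each predicate has one weight for its
true atoms and one for its false atoms, and the weight of a model is the product
over all atoms. Exact polynomial-time algorithms are known for two-variable
sentences with a connectedness axiom on one relation (Malhotra, Bizzaro, and
Serafini 2023; Kuang et al.\ 2024). For sampling and approximation we can allow
any number of relations.

\begin{cor}\label{cor:axioms}
Fix a two-variable sentence over predicates of arity at most two, positive
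rational weights, and any number of axioms, each requiring a binary relation to
be weakly or strongly connected. The models can be sampled exactly according to
their weights in expected time polynomial in the domain size, and their total
weight has a deterministic fully polynomial approximation scheme.
\end{cor}

\section{Beyond Consistent Two-Variable Programs}

\subsection{Inconsistent Programs and Unbounded Weights}

Inconsistency does not make a two-variable MLN intractable. Its partition
function is a polynomial in $e^\alpha$ of degree $O(n^2)$, which can be
interpolated because the lifted algorithm accepts weights as input (Beame et
al.\ 2015). For $\lpmln$ the situation is different. Minimizing the number of
violated rules makes relations sparse, and on sparse relations recursion can
define a grid.

\begin{thm}\label{thm:hard}
There is a non-disjunctive two-variable program $\Pi$, all of whose rules are
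hard, and a propositional atom $q$, such that $P_\Pi(q)\in\{0,1\}$ on every
domain of size $m^2$ with $m\ge2$, and deciding whether $P_\Pi(q)=1$, given $m$
in binary, is NEXP-complete.

Consequently, unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, no bounded-error
randomized algorithm estimates $P_\Pi(q)$ within additive error $1/3$ in time
polynomial in the domain size. Under the same assumption, there is no such
polynomial-time algorithm when $\alpha$ is replaced by a finite weight $w$ and
the integer $e^w$ is part of the input, in binary.
\end{thm}

\subsection{Three Variables}

That Markov Logic cannot express inductive definitions (Fierens et al.\ 2015)
was one of the reasons for introducing $\lpmln$. By Theorem~\ref{thm:mln}(a),
for consistent two-variable programs this obstacle disappears once a small error
is allowed. With three variables it persists.

\begin{prop}\label{prop:three}
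There is a non-disjunctive program $\Pi$ with three variables, consistent on
every domain, such that for every MLN $\LL$ of the same signature, the total
variation distance between $P_\Pi$ and $P_\LL$ tends to $1$ as $n\to\infty$.
\end{prop}

\section{Other Related Work}

Lee, Talsania, and Wang (2017) compute $\lpmln$ with ASP and MLN solvers, and
Lee and Wang (2018) give a Markov chain sampler that calls an ASP solver. These
methods apply to larger classes of programs, without polynomial time bounds.
Riguzzi et al.\ (2017) survey lifted inference for probabilistic logic programs.
Lifschitz and Razborov (2006) give evidence that exact translations into
classical logic must be large if they use no new atoms. Ordered completion
(Asuncion et al.\ 2012) is exact for non-disjunctive programs, but its
transitivity axioms lead outside the two-variable fragment.

Weitk\"amper (2021) uses the zero-one law of Blass, Gurevich, and Kozen (1985)
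to show that every stratified probabilistic logic program is asymptotically
equivalent to an acyclic one. This is the closest predecessor of
Theorem~\ref{thm:mln} that we know. It allows any number of variables, but it
concerns independent probabilistic facts, and its additive error gives no
control after conditioning on very unlikely events.

Wang et al.\ (2023) sample models of two-variable sentences exactly. Like them,
we draw types first and labels second. Their algorithm also handles certain
counting constraints, which ours does not. Kuang et al.\ (2025) show that exact
counting with two linear orders is $\#\mathrm{P}_1$-hard, by defining a grid.
Theorem~\ref{thm:hard} follows the same general route, but it obtains the grid
from the order of derivation and applies to approximation.

Several of our tools are classical. The term ``king'' comes from the model
theory of two-variable logic (Gr\"adel, Kolaitis, and Vardi 1997). The first
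step in the proof of Theorem~\ref{thm:main} uses extension axioms (Fagin 1976)
to decide a second-order property, an idea due to Kolaitis and Vardi (1987). Our
stability test belongs to the line of expected-time algorithms for dense random
instances of Wilf (1984) and Dyer and Frieze (1989).

\section{Conclusion}

For consistent two-variable programs with fixed weights, inductive definitions
and the inference methods of Markov Logic can be had together. Completion,
strengthened by one first-order condition, is correct up to any prescribed
error, and the remaining error can be removed when sampling.

Our algorithms do not compute the partition function exactly, and for
disjunctive programs the deterministic one is only quasi-polynomial in
$1/\varepsilon$. The constants and the degrees of the polynomials depend on the
program and its weights, and our bounds on them are large. How small $K$ can be
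for programs that arise in applications is a question for experiments.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.2em\itemindent-1.2em\itemsep1pt\parsep0pt}
\item Asuncion, V.; Lin, F.; Zhang, Y.; and Zhou, Y. 2012. Ordered completion
for first-order logic programs on finite structures. \emph{Artificial
Intelligence} 177--179.
\item Beame, P.; Van den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric
weighted first-order model counting. In \emph{PODS}. arXiv:1412.1505.
\item Blass, A.; Gurevich, Y.; and Kozen, D. 1985. A zero-one law for logic with
a fixed-point operator. \emph{Information and Control} 67.
\item Dyer, M., and Frieze, A. 1989. The solution of some random NP-hard
problems in polynomial expected time. \emph{Journal of Algorithms} 10.
\item Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive
logic programming: Propositional case. \emph{Annals of Mathematics and
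Artificial Intelligence} 15.
\item Fagin, R. 1976. Probabilities on finite models. \emph{Journal of Symbolic
Logic} 41.
\item Fierens, D.; Van den Broeck, G.; Renkens, J.; Shterionov, D.; Gutmann, B.;
Thon, I.; Janssens, G.; and De Raedt, L. 2015. Inference and learning in
probabilistic logic programs using weighted Boolean formulas. \emph{TPLP} 15.
\item Gelfond, M., and Lifschitz, V. 1988. The stable model semantics for logic
programming. In \emph{ICLP/SLP}.
\item Gottesman, D., and Irani, S. 2009. The quantum and classical complexity of
translationally invariant tiling and Hamiltonian problems. In \emph{FOCS}. Full
version: arXiv:0905.2419.
\item Gr\"adel, E.; Kolaitis, P.; and Vardi, M. 1997. On the decision problem
for two-variable first-order logic. \emph{Bulletin of Symbolic Logic} 3.
\item Kolaitis, P., and Vardi, M. 1987. The decision problem for the
probabilities of higher-order properties. In \emph{STOC}.
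\item Kuang, Q.; Ku\v{z}elka, O.; Wang, Y.; and Wang, Y. 2024. Bridging weighted
first order model counting and graph polynomials. arXiv preprint.
\item Kuang, Q.; K\r{u}la, V.; Ku\v{z}elka, O.; Wang, Y.; and Wang, Y. 2025.
Weighted first order model counting for two-variable logic with axioms on two
relations. arXiv:2508.11515.
\item Lee, J.; Talsania, S.; and Wang, Y. 2017. Computing LPMLN using ASP and
MLN solvers. \emph{TPLP} 17. arXiv:1707.06325.
\item Lee, J., and Wang, Y. 2016. Weighted rules under the stable model
semantics. In \emph{KR}. arXiv:2605.09519.
\item Lee, J., and Wang, Y. 2018. Weight learning in a probabilistic extension
of answer set programs. In \emph{KR}. arXiv:1808.04527.
\item Libkin, L. 2004. \emph{Elements of Finite Model Theory}. Springer.
\item Lifschitz, V., and Razborov, A. 2006. Why are there so many loop formulas?
\emph{ACM Transactions on Computational Logic} 7.
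\item Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic
program by SAT solvers. \emph{Artificial Intelligence} 157.
\item Malhotra, S.; Bizzaro, D.; and Serafini, L. 2023. Lifted inference beyond
first-order logic. arXiv preprint.
\item Nurmonen, J. 1996. On winning strategies with unary quantifiers.
\emph{Journal of Logic and Computation} 6.
\item Richardson, M., and Domingos, P. 2006. Markov logic networks.
\emph{Machine Learning} 62.
\item Riguzzi, F.; Bellodi, E.; Zese, R.; Cota, G.; and Lamma, E. 2017. A survey
of lifted inference approaches for probabilistic logic programming under the
distribution semantics. \emph{International Journal of Approximate Reasoning}
80.
\item Van den Broeck, G. 2011. On the completeness of first-order knowledge
compilation for lifted probabilistic inference. In \emph{NIPS}.
\item Van den Broeck, G.; Meert, W.; and Darwiche, A. 2014. Skolemization for
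weighted first-order model counting. In \emph{KR}. arXiv:1312.5378.
\item Wang, Y.; Pu, J.; Wang, Y.; and Ku\v{z}elka, O. 2023. On exact sampling in
the two-variable fragment of first-order logic. In \emph{LICS}.
arXiv:2302.02730.
\item Weitk\"amper, F. 2021. An asymptotic analysis of probabilistic logic
programming, with implications for expressing projective families of
distributions. \emph{TPLP} 21. arXiv:2102.08777.
\item Wilf, H. 1984. Backtrack: An $O(1)$ expected time algorithm for the graph
coloring problem. \emph{Information Processing Letters} 18.
\end{list}}

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Proof of Proposition~\ref{prop:csp}}

\begin{proof}
The reduct of $\Pi_I$ is the union of the sets $\red_X(I)$ with $|X|\le2$, and
$I$ satisfies it. Atoms of scope $\{x,y\}$ occur only in rules of that scope.

Let $I\in\sm'[\Pi]$. Its parts at single individuals are types. Its part $e$ of
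scope $\{x,y\}$ is a label, since otherwise replacing $e$ by a proper subset
would give a smaller model of the reduct. So $I$ is a candidate. Suppose that it
has a nontrivial solution $f$. All values $f(x)$ have the same global part. For
each pair choose a set $e'$ witnessing $(f(x),f(y))\in R_{e_{xy}}$. The union of
these sets and all the $f(x)$ is a model of the reduct properly contained in
$I$, which is impossible.

Conversely, let $I$ be a rigid candidate. It satisfies the hard rules. If
$J\subseteq I$ satisfies the reduct, the parts of $J$ at single individuals form
a solution, so $J$ agrees with $I$ on atoms whose scope has at most one element.
By the minimality condition on labels, it agrees with $I$ on the other atoms
too. Hence $I\in\sm'[\Pi]$.

Grouping the soft rules by scope gives
$W(I)=\omega(g)\prod_x\omega(t_x)\prod_{\{x,y\}}\omega_{t_xt_y}(e_{xy})$, where
$g$ is the global part and the factors are positive and independent of $n$. Put
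$z_{st}=\sum_{e\in\Lambda_{st}}\omega_{st}(e)$. The remaining claims hold with
$\mu_{st}(e)=\omega_{st}(e)/z_{st}$ and
\[
 w(\bn)=\omega(g)\prod_x\omega(t_x)\prod_{\{x,y\}}z_{t_xt_y}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the rest of the appendix, $k$ bounds the number of types, $d\ge2$ bounds
every $|D_t|$, and $p\in(0,1/2]$ is a rational lower bound on every
$\mu_{st}(e)$. Thus $|\Lambda_{st}|\le1/p$. We take $K$ sufficiently large in
terms of $k$, $d$ and $p$.

Fix a typing and an order on $V$. Let $V_1$ consist of the first $K$ individuals
of each frequent type. The \emph{core} is $C=V_0\cup V_1$, and $|C|\le2kK$.

\begin{lemma}\label{lem:sound}
If $C\subseteq X\subseteq V$ and a candidate is rigid on $X$, then every member
of $X$ is supported and there is no escape.
\end{lemma}

\begin{proof}
If no member of $X$ refutes $a\ne\top$ at $x\in X$, then assigning $a$ to $x$
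and $\top$ to the others is a nontrivial solution on $X$. So the members of $X$
are supported, and therefore the non-kings among them have good profiles. Given
an escape $(\tau,G)$, use $\tau$ on the kings and give each non-king in $X$ a
value as in Definition~\ref{def:escape}(ii). This is a solution by (i) and (ii).
By (iii) it can be made nontrivial, because $X$ meets every frequent type.
\end{proof}

We next define an event $L$ that is weaker than $K$-stability and is an
intersection of independent events. For a frequent type $t$, call $s$
\emph{large for $t$} if $s$ is frequent and $n_s\ge(8/p)\log_2n_t$, and
\emph{small for $t$} otherwise. As $K$ is large,
\begin{equation}\label{smaller}
 \text{if $s$ is small for $t$, then $n_s<n_t$.}
\end{equation}
For a non-king $x$, let $P_x$ be the set of pairs $\{x,y\}$ with $t_y$ small for
$t_x$. It includes all pairs of $x$ with a king. By \eqref{smaller}, the sets
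$P_x$ are pairwise disjoint. Let $B_t$ be the set of values
$a\in D_t\setminus\{\top\}$ such that $(t,a)$ clashes with no $(s,\top)$ with
$s$ large for $t$. Define the following events.
\begin{itemize}
\item $L_x$: every $a\in B_{t_x}$ is refuted at $x$ by some $y$ with
$\{x,y\}\in P_x$.
\item $L_0$: there is no escape.
\item $L$: the intersection of $L_0$ and all the $L_x$.
\end{itemize}
The event $L_x$ depends only on the labels on $P_x$, and $L_0$ only on the
labels among kings. So $L_0$ and the events $L_x$ are mutually independent.

Call a non-king $x$ a \emph{seed} if each of its values other than $\top$ is
refuted by a member of $C$. Directly from the definitions,
\begin{equation}\label{chain}
 x\text{ is a seed}\ \Rightarrow\ x\text{ is supported}\ \Rightarrow\ L_x\
 \Rightarrow\ \text{the profile of $x$ is good}.
\end{equation}
Suppose that $x$ has a good profile. A value $a\neq\top$ that no king refutes
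clashes with $\top$ at some frequent type, and $V_1\setminus\{x\}$ has at least
$K-1$ members of that type. Each of them refutes $a$ with probability at least
$p$. Hence, for every good profile $\pi$,
\begin{equation}\label{eta}
 \Pr[x\text{ is not a seed}\mid x\text{ has profile }\pi]\ \le\
 \eta:=d(1-p)^{K-1}.
\end{equation}

\begin{lemma}\label{lem:main}
There is $c>0$, depending only on $k,d,p$, such that for all sufficiently large
$K$,
\[
 \Pr[\text{rigid, and rigid on }C]\ \ge\ (1-e^{-cK})\Pr[L].
\]
\end{lemma}

\begin{proof}
We may assume $\Pr[L]>0$. Let $Q$ be $\Pr$ conditioned on the following event:
$L_0$ holds, all members of $V_1$ have good profiles, and $L_x$ holds for all
$x\notin C$. By \eqref{chain}, this event contains $L$. Under $Q$ the following
blocks of labels are independent:
\begin{itemize}
\item the labels among kings, conditioned on $L_0$;
\item the profile of each $x\in V_1$, conditioned on being good;
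\item the labels on $P_x$ for each $x\notin C$, conditioned on $L_x$;
\item each remaining label, with its original distribution.
\end{itemize}
Labels within $V_1$ are of the last kind. So by \eqref{chain} and \eqref{eta},
$Q[L]\ge1-kK\eta\ge1/2$, and $\Pr[\,\cdot\mid L]\le2Q[\,\cdot\,]$. It therefore
suffices to show that, with $Q$-probability $1-e^{-\Omega(K)}$, the candidate is
rigid on $C$ and on $V$.

\medskip\noindent\textbf{Step 1: the core is rigid.}
A \emph{request} for a frequent type $t$ prescribes labels from an individual of
type $t$ towards at most $2d$ kings and at most $d+1$ members of $V_1$, in such
a way that every profile agreeing with the prescription is good. There are at
most $k(1+2kK/p)^{3d+1}$ requests. At least $K-d-1$ members of $V_1$ of type $t$
are not mentioned in a given request. Under $Q$ they meet it independently, each
with probability at least $p^{3d+1}$; conditioning on a good profile only
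increases this probability, because agreement implies goodness. By Hoeffding's
inequality and a union bound, with probability $1-e^{-\Omega(K)}$ every request
is met by more than $d^2$ members of $V_1$ that it does not mention. Assume that
this is so.

Suppose that $f$ is a nontrivial solution on $C$, and let $\tau$ be its
restriction to $V_0$. Call $(t,a)$ \emph{popular} if at least $d+1$ members of
$V_1$ have type $t$ and value $a$. Let $G$ be the set of popular pairs that
clash with no popular pair. We show that $(\tau,G)$ is an escape, contradicting
$L_0$. Condition (i) is immediate.

For (ii), let $\pi$ be a good profile of type $t$. Form a request as follows.
\begin{itemize}
\item Prescribe the labels of $\pi$ towards at most $d$ kings that witness its
goodness.
\item For each value $a$ that $\pi$ does not accept, prescribe $\pi_u$ towards
one king $u$ with $(a,\tau(u))\notin R_{\pi_u}$.
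\item For each value $a$ such that $(t,a)$ clashes with a popular pair, choose
$z_a\in V_1$ carrying that pair, and prescribe towards $z_a$ a label $e$ with
$(a,f(z_a))\notin R_e$.
\end{itemize}
A popular pair has at least $d+1$ carriers, so the $z_a$ can be chosen distinct
from one another and from any one individual named in advance. If $y$ meets the
request, then, since $f$ is a solution, $\pi$ accepts $f(y)$ and $(t,f(y))$
clashes with no popular pair. There are more than $d^2$ such $y$, so $d+1$ of
them share a value $a$. Then $(t,a)$ is popular and belongs to $G$. This proves
(ii).

For (iii), assume that $\tau$ is trivial. Then $f(x_0)\neq\top$ for some
$x_0\in V_1$, and no king refutes this value. The profile of $x_0$ is good, so
there are a frequent type $t$ and a label $e\in\Lambda_{tt_{x_0}}$ with
$(\top,f(x_0))\notin R_e$. For each good profile of type $t$, form the request
above with all $z_a\neq x_0$, and also prescribe $e$ towards $x_0$. The value
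$a$ that we obtain is then different from $\top$. This proves (iii).

\medskip\noindent\textbf{Step 2: every frequent type has many seeds.}
For $x\notin C$, the event that $x$ is a seed depends only on the block $P_x$
and on unconditioned labels between $x$ and $C$. These events are thus
independent under $Q$. By \eqref{chain} and \eqref{eta},
\[
 Q[x\text{ is not a seed}]
 =\frac{\Pr[L_x\text{ and $x$ is not a seed}]}{\Pr[L_x]}
 \le\frac{\eta\Pr[x\text{ has a good profile}]}
         {(1-\eta)\Pr[x\text{ has a good profile}]}\le\frac14 .
\]
A frequent type $s$ has $n_s-K\ge\max(K,n_s/2)$ members outside $C$. By
Hoeffding's inequality, with probability at least $1-ke^{-K/8}$ every frequent
type $s$ has at least $n_s/4$ seeds outside $C$.

\medskip\noindent\textbf{Step 3: rigidity spreads.}
Condition on all labels of pairs that meet $C$, and assume the conclusions of
Steps 1 and 2. This determines the seeds. For a seed $y\notin C$, the exposed
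labels already imply $L_y$ by \eqref{chain}. So the unexposed labels on $P_y$
are independent and have their original distributions.

Let $x\notin C$ be a non-seed of type $t$, and let
$a\in D_t\setminus(B_t\cup\{\top\})$. Then $(t,a)$ clashes with $(s,\top)$ for
some $s$ large for $t$. If $y\notin C$ is a seed of type $s$, the pair $\{x,y\}$
is not in $P_x$, so it lies in $P_y$ or in no conditioned block. These seeds
therefore refute $a$ at $x$ independently, each with probability at least $p$.
The probability that none does is at most
\[
 e^{-pn_s/4}=e^{-pn_s/8}\,e^{-pn_s/8}\le n_t^{-1}e^{-pK/4}.
\]
By a union bound, with probability at least $1-kde^{-pK/4}$ every such value of
every such $x$ is refuted by a seed. Assume this too.

Let $f$ be a solution on $V$. By Step 1 it is $\top$ on $C$, and hence on all
seeds. Suppose that $f(x)=a\ne\top$, with $n_{t_x}$ as small as possible. Then
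$x\notin C$ and $x$ is not a seed. If $a\notin B_{t_x}$, a seed refutes $a$. If
$a\in B_{t_x}$, then by $L_x$ and \eqref{smaller} it is refuted by some $y$ with
$n_{t_y}<n_{t_x}$. In both cases the refuting individual has value $\top$, so
$f$ is not a solution. Hence the candidate is rigid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rigid candidates are $K$-stable by Lemma~\ref{lem:sound}, and $K$-stable
candidates satisfy $L$ by \eqref{chain}. With Lemma~\ref{lem:main} this gives
\begin{equation}\label{sandwich}
 (1-e^{-cK})\Pr[L]\le\Pr[\text{rigid}]\le\Pr[K\text{-stable}]\le\Pr[L],
\end{equation}
which implies the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:mln}}

\begin{proof}
(a) The individuals are the elements different from the object constants of
$\Pi$. The statements ``$x$ has type $t$'' and ``$(x,y)$ has label $e$'' are
quantifier-free. So being a candidate in which all individuals are supported is
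expressible with two variables. Whether there is an escape is determined by the
set of frequent types and by the types and mutual labels of fewer than $2kK$
kings. There are finitely many possibilities up to isomorphism, and each is
described by a first-order sentence. Hence some sentence $\Phi$ defines
$K$-stability on all domains.

Let $Z(n,E)>0$. Then $P_\LL(\cdot\mid E)$ is proportional to $W$ on the
$K$-stable candidates satisfying $E$, and $P_\Pi(\cdot\mid E)$ is obtained from
it by conditioning on rigidity. The typing determines whether $E$ holds. Summing
Theorem~\ref{thm:main} over the typings that satisfy $E$, with weights $w(\bn)$,
gives $P_\LL(\text{rigid}\mid E)\ge1-e^{-cK}$. So the distance is at most
$e^{-cK}$, and we choose $K$ accordingly.

(b) Add $M$ unary predicates, called colors. Require that each individual has
exactly one color and that the object constants of $\Pi$ have none. Call the
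coloring \emph{adequate} if, for each type, either at least $2K$ colors occur
among its members, or no two of its members share a color. This is a
two-variable condition. Under an adequate coloring, a type is frequent if and
only if at least $2K$ colors occur among its members, and each king is
identified by its type and color. The presence of a given king, and the label
between two given kings, can then be stated with two variables. So there is a
two-variable sentence $\Phi$ saying that the coloring is adequate and the
interpretation is $K$-stable.

For any typing, a uniformly random coloring is adequate with probability at
least $1-2kK^2/M$, since it suffices that the first $\min(n_t,2K)$ members of
each type get distinct colors. Marginalizing out the colors thus multiplies the
weight of each $K$-stable candidate by $M^n$ and by a factor between
$1-2kK^2/M$ and $1$. This changes the distribution in (a) by at most $2kK^2/M$
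in total variation. Choose $K$, and then $M$, so that
$e^{-cK}+2kK^2/M\le\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}

We begin with the stability test.

\begin{lemma}\label{lem:solver}
Let at most $n$ typed individuals be given, each with a fixed list of permitted
values, and let the labels among them be drawn independently from the
distributions $\mu_{st}$. There is an algorithm that always decides correctly
whether some solution respects the lists, and whose expected running time is
$n^{O(1)}$, uniformly in the types and lists.
\end{lemma}

\begin{proof}
Let $r=kd$, and fix an integer $j$ with $(1-p)^{j/r}\le1/(2d)$. The algorithm
assigns values one at a time. After assigning $a$ to $x$, it deletes from the
list of each unassigned $y$ all values $b$ with $(a,b)\notin R_{e_{xy}}$. It
succeeds if all individuals get assigned on some branch. Call $(t,b)$
\emph{common} if at least $j$ unassigned individuals of type $t$ have $b$ on
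their lists. Each step is the first of the following that applies.
\begin{enumerate}
\item If some unassigned $x$ has a value $b$ on its list with $(t_x,b)$ not
common, take the first such $x$ and branch over its list.
\item Let $x$ be the first unassigned individual. If its list has a value $a$
such that $(t_x,a)$ clashes with no common pair, assign the first such $a$
without branching.
\item Branch over the list of this $x$.
\end{enumerate}
Branching over an empty list means failure. In a step of kind 2, every listed
value belongs to a common pair, so no list changes and solvability is preserved.
The algorithm is therefore correct.

A branch has at most $rj$ steps of kind 1. Indeed, a pair that is not common
never becomes common again. At the first moment when it is not common it is on
fewer than $j$ lists, and each step of kind 1 caused by it assigns the owner of
one of these lists.

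Fix one of the at most $d^\ell$ sequences of choices for the first $\ell$
branching steps, and follow that branch alone, stopping if a prescribed choice
is unavailable. At each moment, the branch has read no label between two
unassigned individuals. So when it assigns a value that clashes with $(t,b)$,
any $j$ given unassigned individuals of type $t$ all retain $b$ with conditional
probability at most $(1-p)^j$.

Suppose that the branch completes $\ell>rj$ branching steps. At least $\ell-rj$
of them are of kind 3, and each of these assigns a value that clashes with a
pair that is common at that moment. One pair $(t,b)$ plays this role at least
$\ell/r-j$ times. It is common just before the last of these steps, so some $j$
individuals retained $b$ through all the earlier ones. A union bound over the
pair and the $j$ individuals shows that this has probability at most
\[
 r\,n^j(1-p)^{j(\ell/r-j-1)}=O\big(n^j(2d)^{-\ell}\big).
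\]
Summing over the sequences and over $\ell$, the expected number of branches
created is $O(n^j)$. The work between consecutive branching steps is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Use the notation of Appendix~\ref{app:main}, with $K$ a constant so large that
\eqref{sandwich} holds and $e^{-cK}\le1/2$.

There are boundedly many kings, so we can compute $\Pr[L_0]$, and sample the
labels among kings conditioned on $L_0$, by enumeration. For a non-king $x$ of
type $t$, inclusion-exclusion gives
\begin{equation}\label{ie}
 \Pr[L_x]=\sum_{B\subseteq B_t}(-1)^{|B|}\prod_{\{x,y\}\in P_x}
 \mu_{tt_y}\big(\{e:(a,\top)\in R_e\text{ for all }a\in B\}\big).
\end{equation}
Restricted to the values not yet refuted and the pairs not yet labeled, the same
formula gives the probability of $L_x$ after some labels have been fixed. So the
labels on $P_x$ can be sampled one by one conditioned on $L_x$. By independence,
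we can compute $\lambda(\bn)=\Pr[L]$, which depends only on $\bn$, and we can
sample from $\Pr[\,\cdot\mid L]$ when $\lambda(\bn)>0$.

There are polynomially many vectors $\bn$ that arise from typings. The number
$M_E(\bn)$ of typings with counts $\bn$ that satisfy $E$ is the coefficient of
$\prod_tX_t^{n_t}$ in $\prod_{x\in V}\sum_tX_t$, where the sum for $x$ ranges
over the types that $E$ permits at $x$. Multiplying out one factor at a time
computes it, and tracing this computation backwards samples such a typing
uniformly. Thus
\[
 Z^*=\sum_{\bn}M_E(\bn)\,w(\bn)\,\lambda(\bn)
\]
is computable in polynomial time. By Proposition~\ref{prop:csp} and
\eqref{sandwich}, $Z^*/2\le Z(n,E)\le Z^*$. This proves (a).

Let $Z^*>0$. A \emph{trial} draws $\bn$ with probability proportional to its
term in $Z^*$, then a uniform typing with these counts that satisfies $E$, and
then labels conditioned on $L$. All probabilities are rationals of polynomial
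length, so fair coins suffice in expected polynomial time. Each candidate $I$
satisfying $E$ and $L$ is drawn with probability $W(I)/Z^*$. The trial succeeds
if $I$ is rigid. This happens with probability $Z(n,E)/Z^*\ge1/2$, and given
success, $I$ has distribution $P_\Pi(\cdot\mid E)$.

To test rigidity, let $H$ consist of the kings and of all individuals whose type
is small for some frequent type. Then $|H|=O(\log n)$, and $L$ depends only on
the labels of pairs that meet $H$. Given these labels, those within
$V\setminus H$ are independent and have their original distributions. Enumerate
the at most $d^{|H|}=n^{O(1)}$ solutions on $H$. Each induces lists on
$V\setminus H$. For each nontrivial one, apply Lemma~\ref{lem:solver}. For the
trivial one, apply the lemma once for each $x\notin H$ and each $a\neq\top$ on
its list, with that list reduced to $\{a\}$. The candidate is rigid if and only
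if all answers are negative. So a trial takes expected polynomial time.

Repeating independent trials until one succeeds proves (b), by Wald's identity.
For (c), output $0$ if $Z^*=0$, and otherwise output $Z^*$ times the fraction of
successes in $O(\varepsilon^{-2})$ trials. By Chebyshev's inequality this is
accurate with probability at least $7/8$. By Markov's inequality, stopping after
a suitable polynomial number of steps loses at most another $1/8$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor:axioms}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Choose $K=O(\log(1/\varepsilon))$ so that Lemma~\ref{lem:main} applies and
$e^{-cK}\le\varepsilon/4$. For a typing with counts $\bn$, let
$\rho=\Pr[\text{rigid on }C]$. By Lemma~\ref{lem:sound} and \eqref{chain},
rigidity on $C$ implies $L_0$, and $L_x$ for all $x\in V_1$. It is independent
of the remaining events $L_x$. Hence
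\[
 \tilde\rho(\bn):=\rho\prod_{x\notin C}\Pr[L_x]=\Pr[L\text{ and rigid on }C].
\]
By Lemma~\ref{lem:main}, and since rigidity implies $L$, both $\tilde\rho(\bn)$
and $\Pr[\text{rigid}]$ lie between $(1-\varepsilon/4)\Pr[L]$ and $\Pr[L]$.
Therefore $\sum_\bn M_E(\bn)w(\bn)\tilde\rho(\bn)$ is within a factor
$1\pm\varepsilon/3$ of $Z(n,E)$. In view of \eqref{ie}, it remains to compute
$\rho$ within a factor $1\pm\varepsilon/3$. Put
$m=|C|=O(\log(1/\varepsilon))$. Enumerating all labels and values on $C$ gives
$\rho$ exactly in time $2^{O(m^2)}$. This proves the first claim.

Now let the program be non-disjunctive. Its reducts are sets of Horn clauses, so
each $D_t$ and each $R_e$ is closed under coordinatewise intersection. Consider
the following procedure, which reveals labels within $C$ one at a time.
Initially $f(x)$ is the least member of $D_{t_x}$. Repeat the first of these
actions that applies, and stop when neither does.
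\begin{itemize}
\item If $(f(x),f(y))\notin R_{e_{xy}}$ for a revealed label, replace this pair
of values by the least pair in $R_{e_{xy}}$ above it. That pair exists because
$(\top,\top)\in R_{e_{xy}}$.
\item If $(t_x,f(x))$ and $(t_y,f(y))$ clash and $e_{xy}$ is unrevealed, reveal
the first such label.
\end{itemize}
At all times, $f$ is below every solution of every labeling that agrees with the
revealed labels. At the end, $f$ is itself a solution of each such labeling. So
the candidate is rigid on $C$ if and only if the final $f$ is trivial.

There are at most $dm$ replacements, since each enlarges a value. Each revealed
label causes an immediate replacement with conditional probability at least $p$.
Let $Y$ count those among the first $h$ revealed labels that do. The expectation
of $2^{-Y}$, restricted to the event that at least $h$ labels are revealed, is
at most $(1-p/2)^h$. As $Y\le dm$, this event has probability at most
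$2^{dm}(1-p/2)^h$.

If $\rho>0$, run the procedure on a labeling that is rigid on $C$. The at most
$dm$ labels used in replacements already force every solution to be trivial. So
$\rho\ge p^{dm}$.

Choose $h=O(\log(1/\varepsilon))$ with
$2^{dm}(1-p/2)^h\le(\varepsilon/3)p^{dm}$. Enumerate the decision tree of the
procedure to depth $h$, and add up the probabilities of the runs that stop with
$f$ trivial. The sum lies between $(1-\varepsilon/3)\rho$ and $\rho$. The
truncated tree has at most $p^{-h}=\varepsilon^{-O(1)}$ leaves.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:axioms}]
Introducing predicates that name subformulas brings the sentence into the form
$\forall x\forall y\,\psi_0\land\bigwedge_i\forall x\exists y\,\psi_i$ with
quantifier-free $\psi_i$, so that each model has exactly one expansion (Scott's
reduction; see Beame et al.\ 2015). Form a program with the following hard
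rules: a choice rule for each predicate, the constraint $\ar\neg\psi_0$, and
$S_i(x)\ar\neg\neg\psi_i$ and $\ar\neg S_i(x)$ for new predicates $S_i$.

Name one element of the domain $c$. For a relation $F$ and a new predicate $R$,
the hard rules
\[
 R(c)\qquad\quad R(y)\ar R(x),F(x,y)\qquad\quad\ar\neg R(x)
\]
say that every element is reachable from $c$. For weak connectedness, add the
second rule with $F(y,x)$ in place of $F(x,y)$. For strong connectedness, add a
copy of all three rules with $F(y,x)$ and another new predicate. The stable
models correspond bijectively to the models to be counted. If an atom $A$ has
weight $w$ when true and $\bar w$ when false, the soft constraint
$\ln(w/\bar w):\ \ar\neg A$ reproduces these weights up to a known common
factor. Now apply Theorems~\ref{thm:sample} and~\ref{thm:det}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

We use Theorem 2.2 of Gottesman and Irani (2009). It provides a fixed finite set
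of tiles, horizontal and vertical compatibility relations, and a tile $\theta_0$
for which the following problem is NEXP-complete: given $m$ in binary, is there
a compatible tiling of the $m\times m$ grid with $\theta_0$ in all four corners?

\begin{proof}
The program has two object constants, $u$ and $v$, and all its rules are hard.
It has choice rules for $q$ and for unary predicates $\mi{Row}$, $\mi{Col}$,
$\mi{Diag}$, $\mi{Aft}$, and one unary predicate per tile. It also has the rules
\[
\begin{array}{ll}
 \ch{\mi{Next}(x,y)}\ar\neg\neg\varphi(x,y) &
 \ch{\mi{Up}(x,y)}\ar\neg\neg\psi(x,y)\\
 \mi{At}_1(u) & \mi{At}_2(v)\\
 \mi{Done}_1(x)\ar\mi{At}_1(x),\mi{Up}(x,y),\mi{At}_2(y)\quad &
 \mi{Done}_2(y)\ar\mi{At}_1(x),\mi{Up}(x,y),\mi{At}_2(y)\\
 \mi{At}_1(y)\ar\mi{Done}_1(x),\mi{Next}(x,y) &
 \mi{At}_2(y)\ar\mi{Done}_2(x),\mi{Next}(x,y)\\
 \mi{Out}(x)\ar\mi{Next}(x,y) & \mi{In}(y)\ar\mi{Next}(x,y).
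\end{array}
\]
The quantifier-free formula $\varphi$ is the conjunction of the following:
\begin{itemize}\itemsep0pt
\item[(N1)] $\mi{Row}(y)\leftrightarrow(y=u\lor(\mi{Row}(x)\land y\ne v))$;
\item[(N2)] $\mi{Row}(y)\to((\mi{Col}(y)\leftrightarrow y=u)\land
(\mi{Diag}(y)\leftrightarrow y=u))$;
\item[(N3)] $\mi{Aft}(y)\leftrightarrow(\mi{Diag}(x)\land y\ne u)$;
\item[(N4)] $y=u\leftrightarrow(\mi{Diag}(x)\land\mi{Col}(y))$;
\item[(N5)] if $q$ holds, then $x$ has exactly one tile, this tile is $\theta_0$
if $x=u$ or $y\in\{u,v\}$, and the tiles of $x$ and $y$ are horizontally
compatible unless $\mi{Col}(y)$.
\end{itemize}
The formula $\psi$ is the conjunction of the following:
\begin{itemize}\itemsep0pt
\item[(U1)] $\mi{Col}(x)\leftrightarrow\mi{Col}(y)$;
\item[(U2)] $\neg\mi{Row}(y)\to(\mi{Diag}(y)\leftrightarrow\mi{Aft}(x))$;
\item[(U3)] if $q$ holds, then $x$ has tile $\theta_0$ if $y=u$, and the tiles
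of $x$ and $y$ are vertically compatible unless $\mi{Row}(y)$.
\end{itemize}
Finally, the program has the constraint $\ar\neg q$, two copies each of
$\ar\mi{Next}(x,y)$ and $\ar\mi{Up}(x,y)$, and five copies of
\begin{equation}\label{complete}
 \ar\neg\big(\mi{Done}_1(x)\land\mi{Done}_2(x)\land\mi{In}(x)\land
 \mi{Out}(x)\big)\land\neg\neg(y=y).
\end{equation}
Copies are made distinct by repeating a conjunct.

Let the domain, including $u$ and $v$, have size $\nu=m^2$. As all rules are
hard, $P_\Pi$ is uniform on the members of $\sm[\Pi]$ that violate the fewest
ground rules. Define the \emph{cost} of $I\in\sm[\Pi]$ as the number of violated
ground rules other than $\ar\neg q$. Every atom of $I$ has a well-founded
derivation by rules whose bodies hold in $I$.

If $I$ violates \eqref{complete} for some $x$, it does so for all $y$, and its
cost is at least $5\nu\ge4\nu+2$. Otherwise every element has an incoming and an
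outgoing edge in both $\mi{Next}$ and $\mi{Up}$. The cost is then at least
$4\nu$, and at least $4\nu+2$ unless both relations are permutations. So the
cost is always at least $4\nu$. Assume that it is at most $4\nu+1$. We show that
$I$ describes the $m\times m$ grid.

\medskip\noindent\textbf{$\mi{Next}$ is a cycle and $\mi{Up}$ is a shift.}
The atom $\mi{At}_1(x)$ holds for all $x$ and is derived along $\mi{Next}$ from
$u$. So $\mi{Next}$ is a single cycle. Identify the domain with the integers
modulo $\nu$, so that $u=0$ and $\mi{Next}$ adds $1$, and regard $v$ as an
integer with $0<v<\nu$. Suppose that $i\in\{0,\dots,\nu-1\}$ is least such that
$\mi{Up}$ does not map $i$ to $v+i$. Then $\mi{Up}$ maps $i$ to some $v+i'$, and
some $i''$ to $v+i$, where $i<i'<\nu$ and $i<i''<\nu$. Consider the nonempty set
\[
 X=\{\mi{Done}_1(j),\mi{Done}_2(v+j):i\le j<\nu\}\ \cup\
   \{\mi{At}_1(j),\mi{At}_2(v+j):i<j<\nu\}.
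\]
Every ground rule with head in $X$ and body true in $I$ has a positive body atom
in $X$. So no atom of $X$ has a derivation, although $X\subseteq I$. This
contradiction shows that $\mi{Up}$ adds $v$.

\medskip\noindent\textbf{The shift is $m$.}
By (N1), $\mi{Row}=\{0,\dots,v-1\}$. By (U1), $\mi{Col}$ is invariant under
adding $v$, and by (N2) it meets $\mi{Row}$ exactly in $0$. Hence $v$ divides
$\nu$, and $\mi{Col}$ is the set of multiples of $v$. By (N2), (N3) and (U2),
$\mi{Diag}$ is the set of multiples of $v+1$ in $\{0,\dots,\nu-1\}$. By (N4),
$\nu-1$ is therefore the least $i\ge0$ such that $v+1$ divides $i$ and $v$
divides $i+1$. That number is $v^2-1$, so $v=m$.

\medskip
The corners of this grid are $0$, $m-1$, $\nu-m$ and $\nu-1$. If $q\in I$, then
(N5) and (U3) say that the tile predicates form a valid tiling. Conversely, take
the grid just described, with all atoms of $\mi{At}_i$, $\mi{Done}_i$, $\mi{In}$
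and $\mi{Out}$ true. It gives a member of $\sm[\Pi]$ of cost $4\nu$ with $q$
false, and also one with $q$ true if a valid tiling exists.

So if a valid tiling exists, the least number of violations is $4\nu$, and every
optimal interpretation satisfies $q$. If none exists, the least number is
$4\nu+1$, and no optimal interpretation satisfies $q$. This proves the first
claim. Time polynomial in $\nu$ is exponential in the length of $m$, which gives
the second.

For the last claim, let $b=O(\nu^2)$ be the number of ground atoms, and replace
$\alpha$ by $w$ with $e^w=2^{b+4}$. The non-optimal interpretations together
have at most $1/16$ of the weight of one optimal interpretation. The probability
of $q$ is thus at least $15/16$ or at most $1/16$, according to whether a valid
tiling exists.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}

We use Hanf locality for first-order logic with counting (Nurmonen 1996; Libkin
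2004, Chapter~8) in the following form. For each first-order formula there is a
radius $r$ such that, if some bijection between two finite structures preserves
the isomorphism types of $r$-neighborhoods, then the formula is satisfied by
equally many tuples in both.

\begin{proof}
Let $\Pi$ have one object constant $c$ and the hard rules
\[
\begin{array}{lll}
 \ch{S(x,y)} & \ar S(x,y),S(x,z),\neg(y=z) & \\
 R(y)\ar S(c,y)\qquad & R(y)\ar R(x),S(x,y) & \ar\neg R(x).
\end{array}
\]
Its stable models are the $n!$ interpretations in which $R$ holds everywhere and
$S$ is a cycle through all $n+1$ elements. Given $\LL$, take a radius $r$ that
works for all its formulas. For $2r+2\le j\le n+1-(2r+2)$, there are $n!/j$
interpretations in which $R$ holds everywhere and $S$ is a permutation with two
cycles, of which the one that avoids $c$ has length $j$. Each has the same
$r$-neighborhoods, with the same multiplicities, as a stable model. So it has
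the same probability under $\LL$. Since $\sum_j1/j$ grows like $\ln n$, the
stable models together have probability $O(1/\log n)$ under $\LL$, and they have
probability $1$ under $\Pi$.
\end{proof}

\end{document}
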